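\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,booktabs,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Evaluation Complexity of Online Optimization under Dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In data-driven algorithm design, finding the utility of a parameter setting means running an algorithm. Balcan, Dick, and Vitercik showed that dispersed piecewise Lipschitz utilities can be optimized online, with regret $\tilde O(\sqrt T)$ in their applications. Their learner must see each utility function in its entirety and integrate over all of its pieces.

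We obtain their regret bound from a small number of black-box evaluations, and we determine how many are needed. In the dispersion regime of their applications, the minimax regret with $d$ parameters and $m\ge2$ evaluations per round is $\tilde\Theta(\sqrt T+T(mT)^{-1/(d+1)})$. Previously known black-box methods give the exponent $1/(d+2)$. In particular, two evaluations per round tune a single parameter with regret $\tilde O(\sqrt T)$, however many discontinuities the functions have. Our algorithm runs in time nearly linear in the number of evaluations and tolerates adaptive adversaries. More generally, in each fixed dimension we determine the minimax regret up to a factor $O(\log^2(mT))$ for all values of the dispersion parameters and the Lipschitz constant.
\end{abstract}

\section{Introduction}

Many algorithms have parameters whose best values depend on the application. Gupta and Roughgarden~\cite{GR} proposed treating the choice of these values as a learning problem. In the online version, a learner picks a parameter vector for each of $T$ problem instances and competes with the best fixed vector. The utility of a combinatorial algorithm is typically a discontinuous function of its parameters, so some structure is needed.

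Balcan, Dick, and Vitercik~\cite{BDV} identified such a structure. Piecewise $L$-Lipschitz functions $u_1,\dots,u_T:\C\to[0,H]$ are \emph{$(w,k)$-dispersed} if at most $k$ of them have a piece boundary in any one ball of radius $w$. Suppose $\C\subset\R^d$ lies in a ball of radius $R$. The main theorem of \cite{BDV} bounds the regret of the exponentially weighted forecaster by
\begin{equation}\label{eq:bdv}
O\Bigl(H\bigl(\sqrt{Td\log(R/w)}+k\bigr)+TLw\Bigr),
\end{equation}
and it needs dispersion only at the maximizer.

This guarantee is expensive to use. The forecaster must know how every algorithm in the family behaves on every instance. Its running time grows with the number of pieces of $\sum_tu_t$, and its implementation needs closed-form integrals or concavity on each piece. A practitioner can often do no more than run a few parameter settings and record the results. We show that such runs are enough to attain \eqref{eq:bdv}, and we find the optimal tradeoff between their number and the regret.

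\subsection{Our contributions}

In each round our learner plays a point and then evaluates $u_t$ at $m$ points of its choice. It learns nothing else about $u_t$. We illustrate our results in the \emph{standard regime} that arises in the applications of \cite{BDV}: $w=\Theta(T^{-1/2})$, $k=\tilde\Theta(\sqrt T)$, the set $\C$ is convex, and $d,H,R,L$ are constants.

\paragraph{The full-information bound from few evaluations}
For $(w,k)$-dispersed functions on a convex set, Theorem~\ref{thm:main} gives the bound \eqref{eq:bdv}, with no extra logarithmic factors, plus the term
\[
\tilde O\Bigl(\frac Hm\Bigl(\frac{4R}{w}\Bigr)^d\Bigr).
\]
This term does not grow with $T$ for fixed $w$. By comparison, limited-advice algorithms~\cite{SBCA} run on a $w$-net pay $\tilde O(H\sqrt{T(3R/w)^d/m})$. The theorem also covers dispersion at the maximizer only, and it contains \eqref{eq:bdv} as the case of large $m$.

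\paragraph{Minimax regret}
Theorem~\ref{thm:minimax} gives upper and lower bounds for all $T,w,k,L$ and $m\ge2$. In the standard regime they read as follows, up to logarithmic factors.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & regret with $m$ evaluations & $m$ needed for regret $\sqrt T$\\
\midrule
Discretization \cite{BDV,SBCA} & $\sqrt T+T(mT)^{-1/(d+2)}$ & $T^{d/2}$\\
This paper (upper and lower bound) & $\sqrt T+T(mT)^{-1/(d+1)}$ & $T^{(d-1)/2}$\\
\bottomrule
\end{tabular}
\end{center}
Our evaluation points can be drawn before the first round, while the lower bound holds even for adaptively chosen evaluations.

\paragraph{Paying for every evaluation}
The improvement does not depend on evaluations being free. A learner that plays two points per round, earns their average utility, and sees only those two values can achieve regret $\tilde O(T^{d/(d+1)})$ in the standard regime (Theorem~\ref{thm:two}). With one point per round the optimal exponent is $(d+1)/(d+2)$~\cite{BDV,KSU}.

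\paragraph{Computational efficiency}
Given a hierarchy of nets of $\C$, our main algorithm uses polylogarithmic amortized time per evaluation. It does not depend on the number or shape of the pieces, and it needs neither integrals nor concavity.

\medskip
We do not lower the value of \eqref{eq:bdv} itself. What we improve is the information and computation needed to reach it.

\subsection{Related work}

\paragraph{Online optimization under dispersion}
Cohen-Addad and Kanade~\cite{CK} treat smoothed piecewise constant functions of one variable and implement exponential weights with interval trees, as we do. Balcan, Dick, and Sharma~\cite{BDS} prove full-information lower bounds. Haghtalab, Roughgarden, and Shetty~\cite{HRS} establish dispersion for adaptive smoothed adversaries.

The work closest to ours in aim is that of Balcan, Dick, and Pegden~\cite{BDP}. They obtain regret $\tilde O(\sqrt T)$ from \emph{semi-bandit} feedback, which reveals the whole piece containing the played point and the utility on that piece. Their bound scales with the square root of the number of pieces per function. They produce this feedback by instrumenting the algorithm being tuned, or by binary search for a class of one-parameter families. When it is available, it avoids the exponential dependence on $d$ that we prove necessary for black-box evaluations.

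\paragraph{Multi-point feedback}
Multi-point feedback was introduced for convex losses in~\cite{ADX}, and observations decoupled from play were studied in~\cite{AMS}. The work closest to ours in method is that of Eldowa et al.~\cite{ERCMG} and Eldowa and Gaillard~\cite{EG}. They combine two-point feedback with a hierarchical discretization to beat one-point rates for Lipschitz losses, and they recover full-information rates in low dimension. We claim no novelty for that idea, or for the globally Lipschitz case $k=0$ of our results. A Lipschitz condition makes the difference between nearby points small in every round. Dispersion gives no such guarantee. A difference can have full size at any scale, and the jumps can follow the learner as it moves. Handling these jumps, and finding the rate they force, is the subject of this paper.

\paragraph{Techniques}
Our estimator is a randomized multilevel Monte Carlo estimator~\cite{Giles,RG}, in the spirit of algorithmic chaining~\cite{CGGG}. The linear weight update, whose second-order term involves the comparator, comes from Prod~\cite{CMS}. Doubling a threshold to generate negative regret is an idea used in~\cite{ALNS} for small probabilities. We use it for large ones. The regularizer in Theorem~\ref{thm:two} is due to Bubeck, Cohen, and Li~\cite{BCL}, and Lemma~\ref{lem:bumps} adapts the lower bound argument of~\cite{ACFS}.

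\section{Dispersion and separation}

Let $B(\rho,r)$ be the closed Euclidean ball of radius $r$ about $\rho$. Each $u_t:\C\to[0,H]$ comes with a partition $\mathcal P_t$ of $\C$ and is $L$-Lipschitz on each of its cells. A partition \emph{splits} a set if the set meets two or more cells.

\begin{defn}[\cite{BDV}]
The sequence $u_1,\dots,u_T$ is \emph{$(w,k)$-dispersed} if no ball of radius $w$ is split by more than $k$ of the partitions. It is \emph{$(w,k)$-dispersed at the maximizer $\rho^*$} of $\sum_tu_t$ if this holds for the ball $B(\rho^*,w)$.
\end{defn}

Our algorithms use the fact that dispersion at one scale constrains all larger scales.

\begin{defn}
Let $\sep(\rho,\rho')$ be the number of rounds $t$ in which $\rho$ and $\rho'$ lie in different cells of $\mathcal P_t$. The \emph{separation rate} at $\rho^*$ is
\[
\bar k=\sup_{\rho\in\C}\frac{\sep(\rho,\rho^*)}{\max\{1,\|\rho-\rho^*\|/w\}}.
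\]
\end{defn}

The function $\sep$ satisfies the triangle inequality, and $\bar k\le T$ always.

\begin{lem}\label{lem:sep}
If $\C$ is convex and the sequence is $(w,k)$-dispersed, then $\sep(\rho,\rho')\le k\lceil\|\rho-\rho'\|/(2w)\rceil$ for all $\rho,\rho'\in\C$. In particular, $\bar k\le k$ at every point.
\end{lem}
\begin{proof}
Cut the segment from $\rho$ to $\rho'$ into $\lceil\|\rho-\rho'\|/(2w)\rceil$ parts of length at most $2w$. Each part lies in a ball of radius $w$, so its endpoints are separated at most $k$ times. The last claim follows from $\lceil x/2\rceil\le\max\{1,x\}$.
\end{proof}

\section{Online optimization}\label{sec:online}

In round $t$ the adversary fixes $u_t$, which may depend on everything that happened in earlier rounds. The learner plays $\rho_t$, earns $u_t(\rho_t)$, and then evaluates $u_t$ at up to $m$ points. The regret is $\sup_\rho\sum_tu_t(\rho)-\sum_tu_t(\rho_t)$. We describe the algorithms and give the proofs for $H=1$. The general case follows by scaling.

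\medskip\noindent\textbf{The multilevel forecaster.}
Fix a resolution $0<r\le R$. Put $J=\lceil\log_2(2R/r)\rceil$ and $r_j=2^{J-j}r$, so that $r_1<2R\le r_0$. For $0\le j\le J$, let $V_j$ be a maximal subset of $\C$ with pairwise distances greater than $r_j$. Every point of $\C$ is within $r_j$ of $V_j$. The set $V_0$ is a single point $o$, and a volume comparison gives
\begin{equation}\label{eq:net}
|V_j|\le(1+2R/r_j)^d\le(4R/r_j)^d\qquad(1\le j\le J).
\end{equation}
Regard the sets $V_j$ as disjoint levels of a tree, and give each $v\in V_j$ with $j\ge1$ a parent $v^-\in V_{j-1}$ within distance $2r_j$. We call the $M=|V_J|$ points of $V_J$ \emph{leaves}. The ancestors of a leaf $x$ are $o=x_0,x_1,\dots,x_J=x$, and they satisfy $\|x_j-x\|\le2r_j-2r$.

\begin{algorithm}[ht]
\caption{Multilevel forecaster}\label{alg}
\textbf{Input:} step size $\lambda$, distribution $q$ on $\{1,\dots,J\}$, thresholds $c_1,\dots,c_J\in[0,1]$.

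Let $b=\lfloor m/2\rfloor$ and $\pi_j=q_j/|V_j|$. Give each leaf a weight $\omega(x)=1$ and a cap $h(x)=1/M$. Write $p(x)=\omega(x)/\sum_z\omega(z)$ for the current normalized weights. In round $t$:
\begin{enumerate}
\item While some leaf has $p(x)>h(x)$, halve $\omega(x)$ and double $h(x)$.
\item Set $p_t=p$ and play $\rho_t\sim p_t$.
\item Repeat $b$ times independently. Draw $j\sim q$ and a uniform $v\in V_j$. Evaluate $u_t(v)$ and $u_t(v^-)$, and let $\delta_t(v)$ be $u_t(v)-u_t(v^-)$ clipped to $[-c_j,c_j]$. For every leaf $x$ with $x_j=v$, multiply $\omega(x)$ by $1+\lambda\delta_t(v)/(b\pi_j)$.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $\C\subset\R^d$ lie in a ball of radius $R$, and let $0<w\le R/2$, $m\ge2$, $\sigma\ge1$ and $\zeta\in(0,1)$. Put $N=(4R/w)^d$ and $\ell=\ln(N/\zeta)$. Let $\chi=\log^2(R/w)$ if $d=1$ and $\chi=1$ otherwise. Algorithm~\ref{alg} can be tuned, without knowing $k$, $\bar k$ or $L$, so that the following holds with probability at least $1-\zeta$. If $u_1,\dots,u_T:\C\to[0,H]$ are piecewise $L$-Lipschitz and $(w,k)$-dispersed at a maximizer with separation rate $\bar k$, then the regret is
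\[
O\Bigl(H\bigl(\sqrt{T\ell}+k\bigr)+TLw+\frac{H\bar k}{\sigma}+\frac{\sigma H\chi N\ell}{m}\Bigr).
\]
In particular, if $\C$ is convex and the functions are $(w,k)$-dispersed, then $\sigma=1$ gives regret
\[
O\Bigl(H\bigl(\sqrt{T\ell}+k\bigr)+TLw+\frac{H\chi N\ell}{m}\Bigr).
\]
The constants are universal. For a fixed sequence, the same bounds hold in expectation with $\ell=d\log(R/w)$. Given the tree, the algorithm uses $O((mT+N\log N)\log N)$ arithmetic operations.
\end{thm}

\begin{proof}[Proof sketch]
The value $u_t(x)-u_t(o)$ is the sum of the differences along the path to $x$. Moving up one level doubles our bound on the number of rounds in which such a difference contains a jump. It also divides the bound on the number of edges to be sampled by $2^d$. So the variance of the estimate at the best leaf, summed over all rounds, is $O(\chi N(\bar k+TLw)/m)$. With the linear update, the variances at the other leaves do not enter the regret. The full proof is in Appendix~\ref{app:main}.
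\end{proof}

Taking $\sigma=\sqrt T$ and $m\ge\chi N\sqrt\ell$ recovers \eqref{eq:bdv} under the hypotheses of~\cite{BDV}. To use far fewer than $N$ evaluations, some control of $\bar k$ is necessary (Remark~\ref{rem:local}).

\medskip\noindent\textbf{Minimax regret.}
We now optimize the resolution and give a matching lower bound. We normalize $H=R=1$. For the general case, replace $w$ by $w/R$ and $L$ by $LR/H$, and multiply the regret by $H$.

\begin{thm}\label{thm:minimax}
Let $0<w\le1$ and $L\ge0$, and let $k\ge0$ and $m\ge2$ be integers. Put $D=k/w$ and
\[
G=k+\sqrt{\min\{T,D+TL^2\}}+\Bigl(\frac{D^d}{m}\Bigr)^{\frac1{d+1}}+\Lambda,
\qquad
\Lambda=\begin{cases}\sqrt{T\min\{L,L^2\}/m}&\text{if }d=1,\\ TL(mT)^{-1/d}&\text{if }d\ge2.\end{cases}
\]
Call a sequence of $[0,1]$-valued functions \emph{admissible} if it is piecewise $L$-Lipschitz and $(w,k)$-dispersed.
\begin{enumerate}
\item For every convex $\C\subseteq B(0,1)$, Algorithm~\ref{alg} can be tuned to have expected regret at most $C_d\min\{T,G\}\log^2(mT)$ against every adversary that produces only admissible sequences. Here $C_d$ depends only on $d$.
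\item For $\C=B(0,1)$ and every learner, some fixed admissible sequence forces expected regret at least $c\min\{T,G\}$, where $c>0$ is universal. This holds even if the learner chooses its evaluations adaptively and also sees $u_t(\rho_t)$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof sketch]
The Lipschitz part of the utilities can be learned at a finer resolution than the jumps, so we clip the differences at the fine levels. Clipping hides only $\tilde O(G)$ utility at each leaf. However, the learner moves between leaves and could suffer this loss many times. Its total hidden loss is at most $\tilde O(G)\sum_x\max_tp_t(x)$. Step~1 creates a negative regret term that cancels exactly this quantity.

For the lower bound, we hide a good region among many small balls. Its radius varies from round to round, which keeps the sequence dispersed. The full proof is in Appendices~\ref{app:upper} and~\ref{app:lower}.
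\end{proof}

\medskip\noindent\textbf{Two-point bandit feedback.}
Suppose next that the learner plays two points per round, earns the average of their utilities, and observes only these two values.

\begin{thm}\label{thm:two}
Let $\C$ be convex and lie in a ball of radius $R$. Let $0<r\le R$ and $N=(4R/r)^d$. There is a two-point algorithm whose expected regret on any fixed piecewise $L$-Lipschitz, $(w,k)$-dispersed sequence is
\[
O\bigl(Hk\lceil r/w\rceil+TLr+HN\log^3(NT)\bigr).
\]
\end{thm}

\begin{proof}[Proof sketch]
Order a net along a short tour. Dispersion bounds the total variation of the utilities along the tour. Two coupled plays give an estimator whose second moment is controlled by this variation, and a log-barrier handles its range. The full proof is in Appendix~\ref{app:two}.
\end{proof}

In the standard regime, $r=RT^{-1/(d+1)}$ gives regret $\tilde O(T^{d/(d+1)})$. This is optimal up to logarithmic factors by Theorem~\ref{thm:minimax}, because a learner with $m=2$ can simulate a two-point algorithm by playing one of its points at random.

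\section{Applications to algorithm selection and auction design}

We use the following results of \cite{BDV} (Theorems 6, 7 and 10, and the knapsack appendix). Each holds with probability $1-\zeta$, and $\tilde O$ hides logarithms of $1/\zeta$ and of the problem parameters. We assume that $T$ is large enough that $w\le R/2$.

\medskip\noindent\textbf{Greedy algorithms.}
The greedy families for knapsack and maximum weight independent set have one parameter in $[0,B]$ and piecewise constant utilities. Suppose the instances are independent, and their $n$ item values or vertex weights lie in $(0,1]$ with pairwise joint densities at most $\kappa$. For knapsack, suppose also that the sizes lie in $[1,W]$ and are independent of the values. The utilities are then $(1/(\kappa\sqrt T\ln W),\tilde O(n^2\sqrt T))$-dispersed for knapsack and $(1/(\kappa\sqrt T\ln n),\tilde O(n^4\sqrt T))$-dispersed for independent set.

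With two runs per instance, Theorems~\ref{thm:main} and~\ref{thm:two} give regret $\tilde O(H(n^2+B\kappa)\sqrt T)$ and $\tilde O(H(n^4+B\kappa)\sqrt T)$, respectively, for the two problems. Apart from the term $B\kappa$, these are the full-information bounds of \cite{BDV}, whose black-box bounds grow as $T^{2/3}$. For knapsack, the instrumented algorithm of \cite{BDP} has a better dependence on $n$.

\medskip\noindent\textbf{Integer quadratic programming.}
Outward rotation rounding on arbitrary $n$-variable instances has utilities on $[0,\pi/2]$ that are piecewise constant and $(T^{-1/2},\tilde O(n\sqrt T))$-dispersed. Rounding each instance at two angles, with the same Gaussian vector, therefore gives the full-information bound $\tilde O(Hn\sqrt T)$.

\medskip\noindent\textbf{Auctions.}
Consider second-price auctions for $d$ items with reserves in a bounded cube. Suppose the rounds are independent and the highest bid for each item has density at most $\kappa$. Revenue is then $(1/(2\kappa\sqrt T),\tilde O(d\sqrt T))$-dispersed. Treating everything but $T$ as constant, Theorem~\ref{thm:main} gives regret $\tilde O(\sqrt T)$ in total time $\tilde O(T^{(d+1)/2})$. The cumulative revenue can have $(T+1)^d$ pieces, so the running time bound of \cite{BDV} is at least of order $T^{d+1}$.

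\section{Conclusion}

Dispersion controls the variance of differences between nearby parameters, as well as the error of discretization. This lets a few black-box evaluations replace full information. Our bounds leave a gap of order $\log^2(mT)$ in fixed dimension. We also do not know which structural assumptions, short of semi-bandit feedback, would make a number of evaluations polynomial in $d$ sufficient.

\appendix

\section{A generic lemma for the multilevel forecaster}

The clipped difference $\delta_t(v)$ is defined for every non-root node $v$, whether or not it is sampled. For a leaf $x$, let
\[
y_t(x)=u_t(x)-u_t(o),\qquad s_t(x)=\sum_{j=1}^J\delta_t(x_j),\qquad
\mathcal V(x)=\frac2b\sum_{t=1}^T\sum_{j=1}^J\frac{\delta_t(x_j)^2}{\pi_j}.
\]
Let $h^*(x)$ be the final cap of $x$, and let $A=\sum_xh^*(x)\ge1$. A cap is doubled only when it is below $1$. Hence Step~1 terminates, $h^*(x)\le2$, and each weight is halved at most $\log_2(2M)$ times in total. Moreover,
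\begin{equation}\label{eq:cap}
p_t(x)\le h^*(x)\quad\text{for all $t$ and $x$.}
\end{equation}

\begin{lem}\label{lem:generic}
Suppose that $\lambda c_j/(b\pi_j)\le1/2$ for all $j$, and that $\lambda s_t(x)\le1$ always holds. For every $\zeta\in(0,1)$, with probability at least $1-\zeta$, every leaf $x$ satisfies
\[
\sum_t\bigl(s_t(x)-\ip{p_t}{s_t}\bigr)\le\frac{4\ln(2M/\zeta)}{\lambda}-\frac{A-1}{2\lambda}+\lambda\mathcal V(x)+\lambda\sum_t\ip{p_t}{s_t^2}.
\]
\end{lem}

\begin{proof}
Let $Y_t(x)$ be the total factor by which Step~3 multiplies $\omega(x)$ in round $t$. That step multiplies the total weight by $\ip{p_t}{Y_t}$. One halving in Step~1 multiplies the total weight by $1-p(x)/2\le e^{-h(x)/2}$ and increases the sum of the caps by $h(x)$, where $h(x)$ is the cap before doubling. Initially the total weight is $M$ and the caps sum to $1$. Comparing the final weight of $x$ with the final total weight gives
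\begin{equation}\label{eq:pot}
\frac1{2M}\prod_tY_t(x)\le Me^{-(A-1)/2}\prod_t\ip{p_t}{Y_t}.
\end{equation}

Let $\E_t$ denote expectation given the earlier rounds and $u_t$. Under this conditioning, $Y_t(x)$ is a product of $b$ independent copies of $1+\xi$, where
\[
|\xi|\le\frac12,\qquad\E_t\xi=\frac{\lambda s_t(x)}b,\qquad\E_t\xi^2=\frac{\lambda^2}{b^2}\sum_j\frac{\delta_t(x_j)^2}{\pi_j}.
\]
Thus $\E_tY_t(x)\le e^{\lambda s_t(x)}$. Since $e^a\le1+a+a^2$ for $a\le1$, it follows that
\[
\E_t\ip{p_t}{Y_t}\le\exp\bigl(\lambda\ip{p_t}{s_t}+\lambda^2\ip{p_t}{s_t^2}\bigr).
\]
Since $1/(1+\xi)\le1-\xi+2\xi^2$, we also have
\[
\E_t\frac1{Y_t(x)}\le\exp\Bigl(-\lambda s_t(x)+\frac{2\lambda^2}b\sum_j\frac{\delta_t(x_j)^2}{\pi_j}\Bigr).
\]
Dividing each random variable by its bound and multiplying over $t$ gives $M+1\le2M$ nonnegative supermartingales that start at $1$. By Markov's inequality and a union bound, with probability at least $1-\zeta$,
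\begin{align*}
\sum_t\ln\ip{p_t}{Y_t}&\le\lambda\sum_t\ip{p_t}{s_t}+\lambda^2\sum_t\ip{p_t}{s_t^2}+\ln(2M/\zeta),\\
\sum_t\ln Y_t(x)&\ge\lambda\sum_ts_t(x)-\lambda^2\mathcal V(x)-\ln(2M/\zeta)\qquad\text{for every leaf }x.
\end{align*}
Substitute these bounds into the logarithm of \eqref{eq:pot} and divide by $\lambda$.
\end{proof}

\section{Proofs for online optimization (Section~\ref{sec:online})}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We may assume $\ell\le T$, since the regret never exceeds $T$.

\medskip\noindent\emph{Parameter setting.}
Take $r=w$ and $c_j=1$ for all $j$. Nothing is clipped, so $s_t=y_t\in[-1,1]$. Let
\[
S=\sum_{j=1}^J2^{-(d-1)(J-j)/2},\qquad q_j=\frac{2^{-(d-1)(J-j)/2}}S,\qquad Q=\frac{NS^2}b,\qquad\lambda=\min\Bigl\{\sqrt{\frac\ell T},\frac1{2\sigma Q}\Bigr\}.
\]
We have $S=J$ for $d=1$ and $1\le S<4$ for $d\ge2$. As $b\ge m/3$, this gives $Q=O(\chi N/m)$. By \eqref{eq:net}, $|V_j|\le N2^{-d(J-j)}$, so
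\begin{equation}\label{eq:pi}
1/\pi_j\le NS\,2^{-(d+1)(J-j)/2}.
\end{equation}
Hence $\lambda/(b\pi_j)\le\lambda Q\le1/2$. Also $\lambda\le1$, so Lemma~\ref{lem:generic} applies.

\medskip\noindent\emph{Variance at the best leaf.}
Let $x$ be a leaf within distance $w$ of $\rho^*$. Dispersion at $\rho^*$ gives
\begin{equation}\label{eq:disc}
\sum_t\bigl(u_t(\rho^*)-u_t(x)\bigr)\le k+TLw.
\end{equation}
Since $\|x_j-\rho^*\|\le2r_j$ and $\|x_{j-1}-\rho^*\|\le4r_j$, we have $\sep(x_j,x_{j-1})\le6\bar kr_j/w$. In every round that does not separate these two points, $|\delta_t(x_j)|\le2Lr_j$. Therefore
\[
\sum_t\delta_t(x_j)^2\le\sum_t|\delta_t(x_j)|\le2^{J-j}(6\bar k+2TLw).
\]
By \eqref{eq:pi}, $\sum_j2^{J-j}/\pi_j\le NS^2$. It follows that
\[
\lambda\mathcal V(x)\le2\lambda Q(6\bar k+2TLw)\le6\bar k/\sigma+2TLw.
\]

\noindent\emph{Regret.}
Apply Lemma~\ref{lem:generic} with failure probability $\zeta/2$, and use $A\ge1$ and $M\le N$. The terms $u_t(o)$ cancel, which leaves
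\[
\sum_t\bigl(u_t(x)-\ip{p_t}{u_t}\bigr)\le O(\ell/\lambda)+\lambda T+6\bar k/\sigma+2TLw.
\]
Here $\ell/\lambda\le\sqrt{T\ell}+2\sigma Q\ell$ and $\lambda T\le\sqrt{T\ell}$. By the Azuma--Hoeffding inequality, $\sum_t(\ip{p_t}{u_t}-u_t(\rho_t))\le\sqrt{2T\ln(2/\zeta)}$ with probability at least $1-\zeta/2$. Adding these bounds to \eqref{eq:disc} proves the first claim.

The argument did not use the optimality of $\rho^*$. In the convex dispersed case it therefore applies to every comparator, with $\bar k\le k$ by Lemma~\ref{lem:sep}. This proves the second claim. For the bound in expectation, tune $\lambda$ for $\zeta=1/2$. Lemma~\ref{lem:generic} holds for every failure probability with this $\lambda$, and integrating its tail adds only $O(1/\lambda)$.

\medskip\noindent\emph{Running time.}
In depth-first order, the leaves below any node form an interval. Store the leaves in a balanced binary tree with lazy multipliers, and keep at each node the sum of $\omega$ and the maximum of $\omega/h$. Multiplying an interval, sampling from $p$, and finding and updating a leaf with $p(x)>h(x)$ each take $O(\log N)$ operations. There are $O(mT)$ operations of the first two kinds and at most $M\log_2(2M)$ halvings. \qed

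\subsection{Upper bound in Theorem~\ref{thm:minimax}}\label{app:upper}

If $G\ge T$ there is nothing to prove. If $G=0$, then $k=L=0$ and all the functions are constant. So assume $0<G<T$.

\medskip\noindent\emph{Parameter setting.}
Take $r=(mT)^{-1/d}$, $q_j=1/J$ and $\lambda=1/(18\cdot4^dJG)$. Then $J=O(\log(mT))$, $M\le4^dmT$, and
\begin{equation}\label{eq:pi2}
\frac1{b\pi_j}\le3\cdot4^dJ\,n_j,\qquad\text{where }n_j=\frac{r_j^{-d}}m\le T.
\end{equation}
Call level $j$ \emph{coarse} if $n_j\le G$ and \emph{fine} otherwise. Level $J$ is fine because $n_J=T$. Let $a_j=\min\{1,2Lr_j\}$. Set $c_j=1$ at coarse levels and $c_j=a_j$ at fine levels.

\medskip\noindent\emph{Estimates at one level.}
Let $v\in V_j$. By Lemma~\ref{lem:sep},
\begin{equation}\label{eq:edge}
|u_t(v)-u_t(v^-)|\le a_j\quad\text{in all but at most $k+Dr_j$ rounds.}
\end{equation}
The inequality $G^{d+1}\ge D^d/m$ is equivalent to $D(mG)^{-1/d}\le G$. Since $r_j=(mn_j)^{-1/d}$, this gives $Dr_j\le G(G/n_j)^{1/d}$. Hence
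\begin{equation}\label{eq:jumps}
Dr_j\le G\ \text{ at fine levels},\qquad n_jDr_j\le G^2\ \text{ at coarse levels}.
\end{equation}
We next claim that
\begin{equation}\label{eq:lip}
Ta_j^2n_j\le8G^2\quad\text{for all }j\ge1.
\end{equation}
For $d\ge2$, the left side is at most $4TL^2r^{2-d}/m=4\Lambda^2$. For $d=1$, the bound $r_j<2$ gives $a_j^2/r_j\le\min\{2L,8L^2\}$, so the left side is at most $8\Lambda^2$.

These estimates imply that at every level
\begin{equation}\label{eq:level}
c_jn_j\le3G\qquad\text{and}\qquad n_j\sum_t\delta_t(v)^2\le10G^2.
\end{equation}
At a fine level, both follow from \eqref{eq:lip}, because $(a_jn_j)^2\le Ta_j^2n_j$ and $|\delta_t(v)|\le a_j$. At a coarse level, the first is immediate. For the second, \eqref{eq:edge}--\eqref{eq:lip} give $n_j(Ta_j^2+k+Dr_j)\le8G^2+G^2+G^2$.

Combining \eqref{eq:pi2} and \eqref{eq:level}, we obtain $\lambda c_j/(b\pi_j)\le1/2$ and
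\[
\lambda\mathcal V(x)\le60\cdot4^dJ^2G^2\lambda\le4JG\quad\text{for every leaf }x.
\]

\noindent\emph{The hidden jumps.}
For a leaf $z$, let $e_t(z)=|y_t(z)-s_t(z)|$. Clipping acts only at fine levels and only in the exceptional rounds of \eqref{eq:edge}. It changes a difference by at most $1$. By \eqref{eq:jumps} and $k\le G$,
\[
\sum_te_t(z)\le2JG.
\]
Since $\|z-o\|\le2$ and $k\le D$, Lemma~\ref{lem:sep} gives
\[
\sum_ty_t(z)^2\le\min\{T,\,k+D+4TL^2\}\le4G^2.
\]
By the triangle inequality, $(\sum_ts_t(z)^2)^{1/2}\le2G+2JG\le4JG$. In particular $\lambda s_t(z)\le1$, so Lemma~\ref{lem:generic} applies. By \eqref{eq:cap},
\begin{equation}\label{eq:cancel}
\sum_t\ip{p_t}{e_t+\lambda s_t^2}\le\sum_zh^*(z)\bigl(2JG+16\lambda J^2G^2\bigr)\le3JGA\le\frac A{2\lambda}.
\end{equation}

\noindent\emph{Regret.}
Replacing $s_t$ by $y_t$ on the left side of Lemma~\ref{lem:generic} costs at most $\sum_te_t(x)+\sum_t\ip{p_t}{e_t}$. By \eqref{eq:cancel}, the negative term of the lemma absorbs both $\sum_t\ip{p_t}{e_t}$ and $\lambda\sum_t\ip{p_t}{s_t^2}$. So with probability at least $1-\zeta$, every leaf $x$ satisfies
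\[
\sum_t\bigl(u_t(x)-\ip{p_t}{u_t}\bigr)\le\frac{4\ln(2M/\zeta)+1/2}\lambda+6JG.
\]
Every $\rho\in\C$ is within distance $r$ of some leaf $x$. Since level $J$ is fine and $Ta_J=c_Jn_J$,
\[
\sum_t\bigl(u_t(\rho)-u_t(x)\bigr)\le k+Dr+Ta_J\le5G.
\]
Integrate the tail bound over $\zeta$ and use $\E u_t(\rho_t)=\E\ip{p_t}{u_t}$. The expected regret is $O(4^dJG\ln(2M))$, which is at most $C_dG\log^2(mT)$. \qed

\subsection{Lower bound in Theorem~\ref{thm:minimax}}\label{app:lower}

In this subsection $\C=B(0,1)$. For an integer $M\ge8$, put $r=\frac14M^{-1/d}$. Take a maximal subset of $B(0,1/2)$ with pairwise distances greater than $2r$. The balls of radius $2r$ about its points cover $B(0,1/2)$, so it has at least $(4r)^{-d}=M$ points. Hence $\C$ contains $M$ disjoint balls $B_i=B(z_i,r)$.

\begin{lem}\label{lem:bumps}
Let $1\le\tau\le T$, and let $f_1,\dots,f_\tau:\R^d\to[0,\gamma]$ vanish outside $B(0,r)$ and satisfy $f_t(0)=\gamma$. For every learner there are bits $X_{t,i}$ such that the sequence
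\[
u_t(\rho)=\sum_{i=1}^MX_{t,i}f_t(\rho-z_i)\quad(t\le\tau),\qquad u_t=0\quad(t>\tau)
\]
forces expected regret at least $\frac3{32}\gamma\min\{\tau,\sqrt{\tau M/m}\}$.
\end{lem}

\begin{proof}
Let $\epsilon=\frac14\min\{1,\sqrt{M/(m\tau)}\}$. Under $P_0$, the bits are independent and fair. Under $P_i$, the bits $X_{t,i}$ have mean $\frac12+\epsilon$ instead. Reveal $X_{t,i}$ to the learner whenever it plays or evaluates a point of $B_i$ in round $t$. This determines all of its feedback.

Let $K_i$ be the number of revealed bits with index $i$, so that $\sum_iK_i\le(m+1)\tau\le2m\tau$. By the chain rule, the Kullback--Leibler divergence of the law of the learner's view under $P_0$ from its law under $P_i$ is
\[
-\tfrac12\ln(1-4\epsilon^2)\,\E_0K_i\le4\epsilon^2\E_0K_i.
\]
Let $F_i$ be the fraction of the first $\tau$ rounds in which $\rho_t\in B_i$. By Pinsker's and Jensen's inequalities,
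\[
\frac1M\sum_i\E_iF_i\le\frac1M+\frac1M\sum_i\sqrt{2\epsilon^2\E_0K_i}\le\frac18+2\epsilon\sqrt{\frac{m\tau}M}\le\frac58.
\]
Under $P_i$, the point $z_i$ earns $\gamma\tau(\frac12+\epsilon)$ in expectation. The learner plays before seeing any bit of the current round, so it earns at most $\gamma\tau(\frac12+\epsilon\E_iF_i)$. For some $i$ the expected regret is therefore at least $\frac38\gamma\tau\epsilon$. The same then holds for some fixed choice of the bits.
\end{proof}

It suffices to force regret $\Omega(\min\{T,g\})$ for each of the four terms $g$ of $G$. Globally Lipschitz functions are given the trivial partition.

\medskip\noindent\emph{The terms $k$ and $Z=(D^d/m)^{1/(d+1)}$.}
Both vanish if $k=0$, so let $k\ge1$. Take
\[
\tau=\min\bigl\{T,\max\{k,\lfloor Z/48\rfloor\}\bigr\},\qquad M=4m\tau.
\]
Then $r\ge(m\tau)^{-1/d}/16$. We claim that $\tau\le k\lceil r/(3w)\rceil$. This is clear if $\tau\le k$. Otherwise $\tau\le Z/48$, so $\tau^{1+1/d}\le Dm^{-1/d}/48$, and hence $\tau\le Dr/3$.

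The list $r,r-3w,r-6w,\dots$ has $\lceil r/(3w)\rceil$ positive entries. By the claim, we can choose radii $\theta_1,\dots,\theta_\tau$ among them so that each is used at most $k$ times. Let $f_t$ be the indicator of $B(0,\theta_t)$. Let $\mathcal P_t$ consist of the balls $B(z_i,\theta_t)$ and the rest of $\C$.

Suppose that $\mathcal P_t$ splits a ball of radius $w$. The intersection of that ball with $\C$ is connected, so the $1$-Lipschitz function $\min_i\|\rho-z_i\|$ takes on it both a value at most $\theta_t$ and a value above $\theta_t$. The range of this function on the ball has length at most $2w$, so this happens for at most one radius in the list. The sequence is therefore admissible. Lemma~\ref{lem:bumps} gives regret at least $\frac3{32}\tau$, and $\tau\ge\min\{T,\max\{k,Z/96\}\}$.

\medskip\noindent\emph{The term $\Lambda$.}
Take $\tau=T$, $\gamma=\min\{1,Lr\}$ and $f_t(\rho)=\gamma\max\{0,1-\|\rho\|/r\}$. Each $u_t$ is a maximum of $L$-Lipschitz functions, so the sequence is admissible.

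For $d\ge2$, choose $M=4mT$. Lemma~\ref{lem:bumps} gives regret $\Omega(T\min\{1,L(mT)^{-1/d}\})$. For $d=1$, choose $M=\lceil8\max\{1,L\}\rceil$. Then $\gamma\ge\min\{1,L\}/36$, and the lemma gives regret
\[
\Omega\Bigl(\min\{1,L\}\cdot\min\bigl\{T,\sqrt{T\max\{1,L\}/m}\bigr\}\Bigr).
\]
In both cases the bound is $\Omega(\min\{T,\Lambda\})$.

\medskip\noindent\emph{The square-root term.}
This is the usual two-expert argument. Let $\varepsilon_t$ be independent uniform signs, and let $\tau=\min\{T,k\lceil1/(3w)\rceil\}\ge\min\{T,D/3\}$. Choose $\theta_1,\dots,\theta_\tau$ among the multiples of $3w$ in $[0,1)$, using each at most $k$ times. Put
\[
u_t(\rho)=\tfrac12+\tfrac12\varepsilon_t\mathbf 1\{\rho[1]>\theta_t\}\quad(t\le\tau),\qquad u_t=0\quad(t>\tau).
\]
This sequence is admissible, and any learner earns $\tau/2$ in expectation. By Khintchine's inequality, the better of the points $0$ and $(1,0,\dots,0)$ earns $\tau/2+\frac14\E|\sum_{t\le\tau}\varepsilon_t|=\tau/2+\Omega(\sqrt\tau)$.

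The same argument with $u_t(\rho)=\frac12+\frac12\varepsilon_t\min\{1,L\}\rho[1]$ for all $t\le T$ gives regret $\Omega(\min\{1,L\}\sqrt T)$. The larger of the two bounds is $\Omega(\sqrt{\min\{T,D+TL^2\}})$. \qed

\begin{remark}\label{rem:local}
Let $w\le1/32$ and $M=\lfloor(4w)^{-d}\rfloor$, so that $r\ge w$. Let every $f_t$ be the indicator of $B(0,r)$. Some $z_i$ is then a maximizer, and the sequence is $(w,0)$-dispersed there with $\bar k\le\tau$. Lemma~\ref{lem:bumps} forces regret $\Omega(\min\{\tau,\sqrt{\tau M/m}\})$. Taking $\tau=T$ shows that, under dispersion at the maximizer alone, regret $O(\sqrt T)$ requires $m=\Omega(M)$ for large $T$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

\noindent\emph{A tour of the net.}
Take a maximal subset of $\C$ with pairwise distances greater than $r$. It has at most $N$ points. The closed balls of radius $r$ about them cover the connected set $\C$, so the graph joining points at distance at most $2r$ is connected. Walk around a spanning tree of this graph, and repeat the last point as needed. This gives a list $z_1,\dots,z_M$ that contains the net, with $2\le M=2^J\le4N$ and consecutive points within distance $2r$.

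Write $u_t(i)$ for $u_t(z_i)$, and let $\mathrm{TV}_t=\sum_{i<M}|u_t(i+1)-u_t(i)|$. Put $\Gamma=k\lceil r/w\rceil+2TLr$. By Lemma~\ref{lem:sep}, $\sum_t\mathrm{TV}_t\le M\Gamma$, and the best point of the list is within $\Gamma$ of the optimal total utility.

\medskip\noindent\emph{The algorithm.}
Let $I_j(i)$ be the dyadic block of $2^{J-j}$ indices that contains $i$. Let
\[
\lambda=\frac1{J^2M},\qquad\psi(x)=\frac{x\ln x}\lambda-2J\ln x,\qquad\Psi(p)=\sum_{a=1}^M\psi(p(a)).
\]
Define $F(U)=\max_p\{\ip pU-\Psi(p)\}$, where $p$ ranges over the probability simplex. In round $t$, let $p_t$ be the maximizer for $U_t=\sum_{s<t}g_s$. Draw $i\sim p_t$ and a uniform $j\in\{1,\dots,J\}$, and then draw $i'$ from $p_t$ conditioned on $I_{j-1}(i)$. Play $z_i$ and $z_{i'}$, and set
\[
g_t(a)=\frac{J\,(u_t(i)-u_t(i'))}{p_t(I_j(i))}\,\mathbf 1\{a\in I_j(i)\}.
\]
Both $i$ and $i'$ have law $p_t$, so the conditional expected payoff is $\ip{p_t}{u_t}$.

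\medskip\noindent\emph{The estimator.}
Level $j$ contributes to $\E_tg_t(a)$ the $p_t$-average of $u_t$ on $I_j(a)$ minus its $p_t$-average on $I_{j-1}(a)$. These terms telescope, so
\[
\E_tg_t(a)=u_t(a)-\ip{p_t}{u_t}.
\]
The difference $|u_t(i)-u_t(i')|$ is at most $1$, and it is at most the variation of $u_t$ within $I_{j-1}(i)$. Each block has two halves. Summing over the blocks $I$ of each level therefore gives
\[
\E_t\ip{p_t}{g_t^2}=J\sum_{j=1}^J\sum_{I}\E_t\bigl[(u_t(i)-u_t(i'))^2\bigm|j,\ i\in I\bigr]\le2J^2\,\mathrm{TV}_t.
\]
Finally, $|g_t(a)|\le J/p_t(a)$ for every $a$.

\medskip\noindent\emph{Stability.}
The map $\psi'$ is an increasing bijection from $(0,\infty)$ to $\R$. Its inverse $\phi$ is the derivative of the convex conjugate $\psi^*$. Since $\psi''(x)=1/(\lambda x)+2J/x^2$, we have $\phi'\le\min\{\lambda\phi,\phi^2/(2J)\}$. In particular, $1/\phi$ is $1/(2J)$-Lipschitz.

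Suppose that $\phi(y)=x$ and $|g|\le J/x$. Between $y$ and $y+g$ we then have $\phi\le2x$, and so $\phi'\le2\lambda x$. By Taylor's theorem,
\[
\psi^*(y+g)\le\psi^*(y)+xg+\lambda xg^2.
\]
For every $\mu\in\R$ we have $F(U)\le\mu+\sum_a\psi^*(U(a)-\mu)$. Equality holds for the $\mu$ with $\sum_a\phi(U(a)-\mu)=1$, and the maximizer is then $p(a)=\phi(U(a)-\mu)$. Using the $\mu$ of $U_t$ for both $U_t$ and $U_{t+1}$ gives
\[
F(U_{t+1})\le F(U_t)+\ip{p_t}{g_t}+\lambda\ip{p_t}{g_t^2}.
\]
Since $\E_t\ip{p_t}{g_t}=0$, it follows that $\E F(U_{T+1})\le F(0)+2\lambda J^2M\Gamma=F(0)+2\Gamma$.

\medskip\noindent\emph{Regret.}
Let $a$ be the best index. Let $q$ put mass $1-1/T$ on $a$ and spread the rest uniformly. The maximizer for $U=0$ is uniform, so $\Psi(q)+F(0)\le\lambda^{-1}\ln M+2JM\ln T$. From $\ip q{U_{T+1}}\le F(U_{T+1})+\Psi(q)$ we conclude that
\[
\E\sum_t\bigl(u_t(a)-\ip{p_t}{u_t}\bigr)\le1+2\Gamma+J^2M\ln M+2JM\ln T.
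\]
Adding the discretization error $\Gamma$ and using $M\le4N$ completes the proof. \qed

\end{document}
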